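# Learning in Bursts using Controlled Variance Pricing

Claude

*Autonomous unpublished manuscript*

Controlled Variance Pricing protects a firm against incomplete learning by overriding the certainty equivalent price whenever the sample variance of the prices would drop below $ct^{\alpha-1}$. We ask when this safeguard is actually used, and what it sets in motion. For linear demand with normal errors, the answer changes abruptly at $\alpha=1/2$. Above this value, nearly every price is overridden. Below it, for almost every demand curve, a vanishing fraction is overridden and the firm learns in isolated bursts. The price path is then a staircase whose $k$-th step occurs near time $\exp(\Lambda\rho^k)$, where $\rho=(1-\alpha)/\alpha$ and $\Lambda$ is random. We derive a recursion for the heights of the steps, and an arcsine law for the time needed to trigger a burst. The growth exponent of the realized regret is asymptotically periodic in $\log\log T$, and sweeps the interval $[1/2,1-\alpha]$. The expected regret is $T^{1-\alpha+o(1)}$.

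*Key words:* dynamic pricing; certainty equivalence; forced exploration; arcsine law

## 1. Introduction

A firm that does not know its demand curve has to vary its price in order to learn. Charging the price that looks best in the light of the current estimates, the certainty equivalent price, need not produce enough variation. Den Boer and Zwart (2014) proposed Controlled Variance Pricing (CVP) as a remedy. If the certainty equivalent price would bring the sample variance of the prices below a floor $ct^{\alpha-1}$, it is overridden by a price outside a taboo interval around the average price.

Existing analyses use the floor as a guaranteed amount of information. They leave aside a question that a manager might well ask: *when does the taboo interval actually bind?* One would expect it to bind most of the time, with the variance following the floor and the price improving gradually.

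We show that this is correct for $\alpha>1/2$, and wrong for $\alpha<1/2$. In the latter case the policy goes through a cycle. The price first stalls at a slightly wrong level, and no overrides occur for a very long time. When the floor catches up, at a time of order $\tau$, overrides begin. They move the estimates until the certainty equivalent price breaks away from the average price, by about $\tau^{-\alpha/2}$. Set against the $\tau$ nearly identical prices in the history, this one move creates a sum of squared price deviations of about $\tau^{1-\alpha}$, where the floor asks for only $\tau^\alpha$. The price then stalls again, and the surplus lasts until about time $\tau^{(1-\alpha)/\alpha}$. We prove that this cycle is eventually entered and never left, and determine its consequences for the regret.

Three streams of literature are related to this work.

**Forced price dispersion.** Den Boer and Zwart (2014) bound the regret of CVP by $O(T^\alpha+T^{1-\alpha}\log T)$ for $\alpha>1/2$, and observe that linear demand allows $\alpha=1/2$. Den Boer (2014) treats several products and general floors. Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) prove worst-case lower bounds of order $\sqrt T$, and give policies that match them up to logarithms. In Cheung et al. (2017) and Gradina (2026), experimentation is concentrated in a few moments by design. Our bursts instead arise from a smooth constraint.

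**Incomplete learning.** Lai and Robbins (1982), den Boer and Zwart (2014) and Keskin and Zeevi (2018) show that certainty equivalent rules can settle on a wrong decision. The work closest to our stalling argument is Kaji et al. (2026), with the companion paper described there. They exploit the multiplicative dynamics of the gap between the current and the average action, and show that myopic and discounted-optimal Bayesian policies fail to learn for almost every parameter. Our Proposition 2 is a quantitative estimate of this kind. Their policies have no floor, and thus no cycle. The "bursting" of adaptive control (Anderson 1985) is a different phenomenon, namely a temporary loss of stability.

**Least squares with adaptive designs.** We use error bounds of the type proved by Lai and Wei (1982), in the form given by Abbasi-Yadkori et al. (2011). The device of placing a prior on the parameter, to obtain results for almost every parameter value, goes back to Sternby (1977) and Kumar (1990).

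To our knowledge, this is the first description of the sample paths of CVP, and the first proof that the exponent $1-\alpha$ in its regret bound is attained for $\alpha<1/2$.

Section 2 describes the model. Section 3 presents the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in the Appendix, Section 6.

## 2. Model and Notation

In period $t$ the firm charges $p_t\in[p_l,p_h]$, where $0<p_l<p_h$, and observes the demand
$$d_t=a-bp_t+e_t .$$
The errors $e_t$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$. The unknown parameter $\theta=(a,b)$ lies in the open set
$$\Theta=\{(a,b):\ b>0,\ a>bp_h,\ p_l<a/(2b)<p_h\}.$$
The optimal price is $p_{\rm opt}=a/(2b)$. With $q_t=p_t-p_{\rm opt}$, the realized and the expected regret are
$$R_T=b\sum_{t\le T}q_t^2,\qquad \text{Regret}(T)=E[R_T].$$

Bars denote sample means. We write $V_t=\sum_{i\le t}(p_i-\bar p_t)^2$, which is $t$ times the sample variance of the prices. It satisfies
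$$V_{t+1}=V_t+\tfrac{t}{t+1}(p_{t+1}-\bar p_t)^2. \tag{1}$$

**Pricing policy: Controlled Variance Pricing**

*Initialization.* Fix prices $p_1\ne p_2$, an exponent $\alpha\in(0,1)$ and a constant $0<c\le(p_1-p_2)^2/6$. Put
$$w_t=\sqrt{c\big((t+1)^\alpha-t^\alpha\big)(t+1)/t}.$$

For $t\ge2$:

*Step 1: Estimation.* Compute the least squares estimate $\hat\theta_t=(\hat a_t,\hat b_t)$.

*Step 2: Pricing.* If $\hat b_t\le0$ or $\hat a_t<\hat b_tp_h$, let $p_{t+1}$ be whichever of $p_1,p_2$ is farther from $\bar p_t$. Otherwise, let $p_{t+1}$ maximize the estimated revenue over $[p_l,p_h]$, provided that this gives $V_{t+1}\ge c(t+1)^\alpha$. If it does not, maximize over the prices outside the taboo interval $(\bar p_t-w_t,\bar p_t+w_t)$. Ties are broken by a fixed rule.

In the last case we call $t$ an *override*. The number of overrides up to time $T$ is $N_T$. The bound on $c$ gives $V_2\ge c2^\alpha$ and $w_t\le|p_1-p_2|/2$, so (1) yields
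$$V_t\ge ct^\alpha\qquad(t\ge2). \tag{2}$$

**Notation.** The demands up to time $t$ generate the $\sigma$-field $\mathcal F_t$. We write $X\sim Y$ if $X/Y\to1$. We write $X=\tilde O(Y)$ if $|X|/Y$ is eventually bounded by a fixed power of the logarithm of the time under consideration. For positive quantities, $X\approx Y$ means that $X=\tilde O(Y)$ and $Y=\tilde O(X)$. The letter $C$ denotes a deterministic constant that may change from line to line.

### 2.1. Discussion of Model Assumptions

This is the model in which den Boer and Zwart (2014) prove that certainty equivalent pricing is inconsistent. The firm uses neither $\sigma$ nor a prior. Our results for $\alpha<1/2$ hold for Lebesgue-almost every $\theta\in\Theta$. They therefore apply with probability one to an instance drawn from any density.

### 2.2. Estimating the Unknown Parameters

Define
$$\hat p_t=\frac{\hat a_t}{2\hat b_t},\qquad \hat q_t=\hat p_t-p_{\rm opt},\qquad x_t=\hat p_t-\bar p_t,\qquad \delta_t=b-\hat b_t .$$
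The normal equations give $\hat a_t=a+\bar e_t-\delta_t\bar p_t$ and
$$V_t\delta_t=\sum_{i\le t}q_ie_i-t\bar q_t\bar e_t,\qquad \hat q_t=\frac{\bar e_t+\delta_t(p_{\rm opt}-\bar q_t)}{2\hat b_t}. \tag{3}$$
With $U_t=R_t/b$, we also have
$$U_t=V_t+t\bar q_t^2,\qquad V_t\ge s(\bar q_t-\bar q_s)^2\quad(s\le t). \tag{4}$$

Suppose that $\hat\theta_t$ lies in a compact set $K\subset\Theta$ and that $t$ is large. If $t$ is not an override, then $p_{t+1}=\hat p_t$. If it is, then
$$V_t<c(t+1)^\alpha,\qquad |x_t|<w_t, \tag{5}$$
and $p_{t+1}$ is an endpoint of the taboo interval nearest to $\hat p_t$.

For the analysis we use an auxiliary probability measure $Q$, corresponding to a flat prior. Draw $d_1,d_2$ as independent standard normal variables, independently of the errors. Let $\theta\in\mathbb R^2$ solve $d_i=a-bp_i+e_i$ for $i=1,2$, and run CVP.

**Lemma 1.** *The measure $Q$ has the same null sets as the product of Lebesgue measure for $\theta$ and the law of the errors. Under $Q$ we have $\hat\theta_t\to\theta$ a.s. Given $\mathcal F_t$, the variables $\bar e_t$ and $\delta_t$ are independent and centered normal, with variances $\sigma^2/t$ and $\sigma^2/V_t$. The prediction error $\varepsilon_{t+1}=d_{t+1}-\hat a_t+\hat b_tp_{t+1}$ is conditionally centered normal, with variance*
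$$\sigma^2\big(1+1/t+(p_{t+1}-\bar p_t)^2/V_t\big)\in[\sigma^2,C].$$
*The same holds at finite stopping times.*

## 3. When the Taboo Interval Binds

### 3.1. Wide Taboo Intervals

For $\alpha>1/2$ the policy behaves as one would expect.

**Proposition 1.** *For all $\alpha\in(0,1)$ and $\theta\in\Theta$,*
$$bcT^\alpha\le R_T\le bcT^\alpha+O(T^{1-\alpha}\log T),$$
*almost surely and in expectation. If $\alpha>1/2$, then $N_T/T\to1$ a.s.*

The order of the upper bound is known from the work cited above. The leading constant follows because an override always moves the price from $\bar p_t$ in the direction of $\hat p_t$.

### 3.2. Narrow Taboo Intervals

From here on we assume $\alpha<1/2$, and put
$$\rho=\frac{1-\alpha}{\alpha}>1,\qquad \kappa=\frac{p_{\rm opt}}{2b}.$$
Fix a compact set $K\subset\Theta$. Call $t$ *free* if $\hat\theta_t\in K$ and $t$ is not an override. The behavior at free times is governed by the estimated marginal revenue, summed over the past prices:
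$$G_t=\sum_{i\le t}(\hat a_t-2\hat b_tp_i)=2\hat b_t\,t\,x_t .$$
The next lemma shows that it is a martingale between overrides.

**Lemma 2.** *At a free time $t$,*
$$G_{t+1}=G_t+\beta_t\varepsilon_{t+1},\qquad \beta_t=1+\bar p_{t+1}\,t\,x_t/V_{t+1}. \tag{6}$$
*If moreover $y$ is $\mathcal F_t$-measurable and $t^{\alpha/2}\le y\le V_t$, then*
$$E_Q\Big[\sqrt{G_{t+1}^2+y^2}\ \Big|\ \mathcal F_t\Big]\le\sqrt{G_t^2+y^2}+C/y. \tag{7}$$

As a consequence, learning stalls once the gap $x_t$ is small compared with the estimation error.

**Proposition 2.** *There are constants $C$ and $n_0$ with the following property. Let $s\ge n_0$ be a stopping time, let $v=V_s$, and let $h\in(0,1)$ be $\mathcal F_s$-measurable. Let $\zeta$ be the first time $t\ge s$ that is not free. If $\hat\theta_s\in K$ and*
$$|x_s|+\frac vs+\frac{\log v}{v}\le\frac{h^2}{\sqrt v}, \tag{8}$$
*then, with $Q(\cdot\mid\mathcal F_s)$-probability at least $1-Ch$, the time $\zeta$ is finite and*
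$$V_t\le(1+h)v,\qquad |G_t|/t\le h/\sqrt v\qquad(s\le t\le\zeta).$$

**Proposition 3.** *There are infinitely many overrides, $Q$-a.s. on $\{\theta\in\Theta\}$.*

We group the overrides into episodes. Put $\tau_0=2$. Let $\nu_k$ be the first override at or after $\tau_{k-1}$, and let
$$\tau_k=\inf\{t>\nu_k:\ V_t\ge\sqrt t\,\},\qquad \ell_k=\bar p_{\tau_k}-p_{\rm opt}.$$
Every override lies in one of the episodes $[\nu_k,\tau_k)$. We call $\tau_k$ the time of the $k$-th *burst*.

**Theorem 1.** *There is a constant $M=M(\alpha)$ such that, for almost every $\theta\in\Theta$, almost surely all $\nu_k,\tau_k$ are finite and the following statements hold as $k\to\infty$.*

*(i) There is a random $\Lambda\in(0,\infty)$ with $\nu_k\approx\tau_k\approx\exp(\Lambda\rho^k)$. Moreover, $|\ell_k|\approx\tau_k^{-\alpha/2}$.*

*(ii) Uniformly for $\tau_k(\log\tau_k)^M\le t\le\nu_{k+1}$,*
$$p_t-p_{\rm opt}\sim\ell_{k+1},\qquad V_t\sim\tau_k\ell_k^2 .$$

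*(iii) Successive price errors satisfy $\ell_k\,\ell_{k+1}\sim\kappa\,\bar e_{\tau_k}$.*

*(iv) Uniformly for $\tau_k\le T\le\tau_{k+1}$,*
$$R_T\sim b\big(\tau_k\ell_k^2+T\ell_{k+1}^2\big).$$

The idea of the proof is that, after a burst, the data essentially consist of two prices at distance $|\ell_k|$. The fitted line is a secant through these two points. The new price is soon sampled far more often than the old one, so the error in the slope is $\bar e_{\tau_k}/\ell_k$. Proposition 2 shows that this error persists until the next episode.

Let $\Phi$ be the continuous function with period one given by
$$\Phi(y)=\max\{(1-\alpha)\rho^{-y},\ 1-(1-\alpha)\rho^{-y}\},\qquad 0\le y\le1.$$
Its range is $[1/2,1-\alpha]$.

**Corollary 1.** *For almost every $\theta\in\Theta$, almost surely,*
$$\frac{\log R_T}{\log T}=\Phi\Big(\log_\rho\frac{\log T}{\Lambda}\Big)+o(1),\qquad \liminf_{T\to\infty}\frac{R_T}{\sqrt T}=0.$$

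The next result describes the episodes themselves.

**Theorem 2.** *(i) For almost every $\theta\in\Theta$, $N_T=\tilde O(T^{1/2+\alpha})$ a.s. In particular, $N_T/T\to0$.*

*(ii) If $\theta$ is drawn from any density on $\Theta$, then*
$$\lim_{k\to\infty}P(\tau_k/\nu_k>y)=\frac2\pi\arcsin\big(y^{-\alpha/2}\big),\qquad y>1.$$

During an episode, the gap $x_t$ is close to a Brownian motion whose clock is the reduction in the variance of the slope estimate. Whenever the gap returns to zero, learning stalls and has to be restarted. The burst follows the last zero.

Finally, the phase of the cycle can lie anywhere. Thus every horizon has some chance of falling shortly after a burst.

**Theorem 3.** *For almost every $\theta\in\Theta$, the law of $\log_\rho\Lambda$ modulo one has full support, and*
$$\text{Regret}(T)=T^{1-\alpha+o(1)}.$$

### 3.3. Discussion

**3.3.1. Realized and Expected Regret.** By Proposition 1 and Theorem 3, the exact exponent of the expected regret is $\max(\alpha,1-\alpha)$, for every $\alpha\in(0,1)$ and almost every $\theta$. For $\alpha<1/2$ this is a poor description of a single firm, whose regret has exponent $1-\alpha$ at only one point of each cycle. At another point the exponent is $1/2$, and along a subsequence the regret is even $o(\sqrt T)$. The latter never happens for $\alpha\ge1/2$. It does not contradict the $\sqrt T$ lower bounds, which concern expectations at a fixed horizon.

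**3.3.2. Generality of the Result.** The proofs of Theorem 1 and Corollary 1 use only two properties of the policy: the floor (2) holds, and the certainty equivalent price is charged whenever it respects the floor. The same staircase therefore appears if overrides use a distant test price instead of an endpoint of the taboo interval.

## 4. Numerical Illustration

Table 1 evaluates the asymptotic formulas; it is not based on simulation. For $\alpha=1/3$, each burst time is roughly the square of the previous one. None of the entries depends on $c$, $\sigma$ or the demand curve.

**Table 1.** Characteristics of the cycle

| | $\alpha=1/4$ | $\alpha=1/3$ | $\alpha=2/5$ |
|---|---|---|---|
| Limit of $\log\tau_{k+1}/\log\tau_k$ | 3 | 2 | 3/2 |
| Range of the regret exponent | [1/2, 3/4] | [1/2, 2/3] | [1/2, 3/5] |
| Limiting median of $\tau_k/\nu_k$ | 16 | 8 | 5.66 |
| Limit of $P(\tau_k>100\,\nu_k)$ | 0.38 | 0.31 | 0.26 |

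## 5. Conclusions and Future Research

A wide taboo interval supplies the firm's price variation itself. A narrow one acts as a trigger. It is rarely used, and it releases bursts in which the certainty equivalent prices generate far more variation than the floor requires. The price improves in steps, at doubly exponentially spaced times.

We have not shown that the exceptional null set of parameters is empty, or that the exponent in Theorem 2(i) is sharp. The behavior of $N_T/T$ at $\alpha=1/2$ also remains open, as does the extension to generalized linear demand.

## 6. Appendix

We use the following inequality (Abbasi-Yadkori et al. 2011, Theorem 1). Let $y_i$ be predictable vectors, and let $e_i$ be conditionally $N(0,\sigma^2)$. Put $A_t=I+\sum_{i\le t}y_iy_i^T$ and $S_t=\sum_{i\le t}y_ie_i$. Then, with probability at least $1-\eta$,
$$S_t^TA_t^{-1}S_t\le\sigma^2\log(\eta^{-2}\det A_t)\quad\text{for all }t. \tag{9}$$
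We write $P_t=\sum_{i\le t}(1,-p_i)^T(1,-p_i)$. In Sections 6.3–6.8, probabilities and expectations refer to $Q$. Lemma 1 converts $Q$-almost sure statements into statements for almost every $\theta$.

### 6.1. Proof of Lemma 1

The vector $(\theta,e_1,e_2)$ has a positive density on $\mathbb R^4$ and is independent of the later errors. This gives the assertion on null sets.

Given $\mathcal F_t$, the law of $\theta$ is $N(\hat\theta_t,\sigma^2P_t^{-1})$. For $t=2$ this holds by construction, and for $t>2$ by Bayes' rule, because $p_{t+1}$ is $\mathcal F_t$-measurable. The stated laws follow from
$$\bar e_t=\bar d_t-a+b\bar p_t,\qquad \varepsilon_{t+1}=e_{t+1}-\bar e_t-\delta_t(p_{t+1}-\bar p_t).$$
For a stopping time, condition on its value. Finally, $\hat\theta_t=E_Q[\theta\mid\mathcal F_t]$ converges a.s. Its limit is $\theta$, since the conditional variances vanish by (2). ∎

### 6.2. Proof of Proposition 1

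The lower bound follows from (2) and (4).

Take $y_i=(1,-p_i)^T$ in (9). Then $A_t\preceq CP_t$, because $P_t\succeq P_2\succ0$, and $S_t^TP_t^{-1}S_t=t\bar e_t^2+V_t\delta_t^2$. Using $\eta=t^{-3}$ at time $t$, we find a random $t_0$ with finite mean such that $t\bar e_t^2+V_t\delta_t^2\le C\log t$ for $t\ge t_0$. Enlarge $t_0$ by a constant. By (2) and (3), for $t\ge t_0$ the estimate $\hat\theta_t$ lies in a fixed compact subset of $\Theta$, and
$$|\hat q_t|\le m_t:=Ct^{-\alpha/2}\sqrt{\log t}.$$

If $\bar q_t>m_t$, then $x_t<0$. Hence $p_{t+1}\le\hat p_t$ and $q_{t+1}\le m_t$, whether or not $t$ is an override. The case $\bar q_t<-m_t$ is symmetric. Therefore
$$(t+1)|\bar q_{t+1}|\le\max\{t|\bar q_t|+m_t,\ tm_t+C\}. \tag{10}$$
It follows that $|\bar q_t|+|x_t|\le C(m_t+t_0/t)$ for $t\ge t_0$, and so
$$T\bar q_T^2+\sum_{t_0\le t<T}x_t^2\le C(t_0+T^{1-\alpha}\log T).$$

After $t_0$, an override adds exactly $c((t+1)^\alpha-t^\alpha)$ to $V_t$, and any other period adds at most $x_t^2$. With (4), this gives the upper bound. Since $V_T\ge cT^\alpha$, it also shows that the sum of $(t+1)^\alpha-t^\alpha$ over the non-overrides $t<T$ is $O(T^{1-\alpha}\log T)$. Each term is at least $\alpha T^{\alpha-1}$, so $T-N_T=O(T^{2-2\alpha}\log T)$. ∎

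### 6.3. Proof of Lemma 2

At every time, the least squares recursion reads
$$\hat b_{t+1}=\hat b_t-\frac{t(p_{t+1}-\bar p_t)}{(t+1)V_{t+1}}\,\varepsilon_{t+1}. \tag{11}$$
Since $G_t=t(\bar d_t-\hat b_t\bar p_t)$, we have
$$G_{t+1}-G_t=(d_{t+1}-\hat b_tp_{t+1})-(t+1)\bar p_{t+1}(\hat b_{t+1}-\hat b_t).$$
When $p_{t+1}=\hat p_t$, the first term equals $\varepsilon_{t+1}$. This proves (6).

Put $\varphi(z)=\sqrt{z^2+y^2}$ and $F=\varphi(G_t)$. Then $|\beta_t|\le CF/y$ and $y\le F\le Ct\le Cy^{2/\alpha}$. The function $\varphi$ is 1-Lipschitz, and $\varphi''=y^2/\varphi^3$. Hence the remainder $\varphi(G_t+z)-F-\varphi'(G_t)z$ is at most $4y^2z^2/F^3$ if $|z|\le F/2$, and at most $2|z|$ in any case. For $z=\beta_t\varepsilon_{t+1}$, its conditional mean is at most
$$C/F+C(F/y)e^{-y^2/C}\le C/y.$$
The linear term has mean zero, and (7) follows. ∎

### 6.4. Proof of Proposition 2

Condition on $\mathcal F_s$. Put
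$$g_t=G_t/t,\qquad f_t=\sqrt{G_t^2+v^2}\,/t,\qquad H=h/\sqrt v.$$
Let $\chi$ be the minimum of $\zeta$ and the first $t\ge s$ at which $V_t>(1+h)v$ or $|g_t|>H$. By (2), $\chi\le n_1:=\lceil(2v/c)^{1/\alpha}\rceil+1$. If $n_0$ is large, (7) thus applies with $y=v$ for $s\le t<\chi$. It gives
$$E[f_{t+1}\mid\mathcal F_t]\le f_t-\frac{f_t}{t+1}+\frac{C}{v(t+1)}.$$
Summing and using (8),
$$E\Big[f_\chi+\sum_{s\le t<\chi}\frac{f_t}{t+1}\Big]\le f_s+\frac{C\log v}{v}\le ChH. \tag{12}$$
Since $|g_t|\le f_t$, we obtain $Q(|g_\chi|>H)\le Ch$.

It remains to control $V_\chi$. By (6), $g_{t+1}=(tg_t+\beta_t\varepsilon_{t+1})/(t+1)$ for $s\le t<\chi$. Squaring, summing, and using $g_t^2\le Hf_t$ and (12), we find
$$\sigma^2E\sum_{s\le t<\chi}\frac{\beta_t^2}{(t+1)^2}\le Eg_\chi^2+2E\sum_{s\le t<\chi}\frac{g_t^2}{t+1}\le Eg_\chi^2+CH^2. \tag{13}$$

Condition (8) implies $|g_s|\le CH$, $1/s\le H/v$ and $1/s\le H^2$. In particular $|\beta_t|/(t+1)\le CH/v$ before $\chi$, so that
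$$|g_\chi|\le CH+C\frac Hv\max_{s<t\le n_1}|\varepsilon_t|.$$
The squared maximum has mean at most $C\log v$. Hence $Eg_\chi^2\le CH^2$.

On the other hand, $(1+z)^2\ge z^2/2-1$, and $V_{t+1}\le Cv$ before $\chi$. By (1) and (6),
$$\frac{\beta_t^2}{(t+1)^2}\ge\frac{V_{t+1}-V_t}{Cv^2}-\frac1{(t+1)^2}.$$
Inserting this in (13) gives
$$E[V_\chi-v]\le Cv^2(H^2+1/s)\le Ch^2v.$$
Thus $Q(V_\chi>(1+h)v)\le Ch$. Outside the two exceptional events, $\chi=\zeta$ and the asserted bounds hold. ∎

### 6.5. Proof of Proposition 3

Fix $K$ and a large $n$, and let $\zeta$ be the first time $t\ge n$ that is not free. Since $\hat\theta_t\to\theta$, and countably many compact sets have interiors that cover $\Theta$, it suffices to show that $Q(\zeta=\infty)=0$.

We first show that $\liminf V_t/\sqrt t=0$ a.s. on $\{\zeta=\infty\}$. Fix $\eta>0$ and a large $m\ge n$. Let $\chi$ be the first $t\ge m$ that is not free or has $V_t<\eta\sqrt t$. Apply (7) with $y=\eta\sqrt t$. Replacing $y^2$ by $\eta^2(t+1)$ increases the square root by at most $\eta/\sqrt t$, so
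$$E\big[|G_{t\wedge\chi}|\ \big|\ \mathcal F_m\big]\le|G_m|+C_\eta\sqrt t.$$
The stopped process is a martingale. Doob's maximal inequality and the Borel–Cantelli lemma, applied along $t=2^j$, give $G_t=O(t^{3/5})$ a.s. on $\{\chi=\infty\}$. But then $x_t=O(t^{-2/5})$ and $V_t=O(t^{1/5})$, which contradicts $V_t\ge\eta\sqrt t$. So $\chi<\infty$ a.s., as required.

On $\{\zeta=\infty\}$, equation (1) gives $\sum_{t/2\le i<t}V_ix_i^2\le2V_t^2$ for $t\ge2n$. Hence there is a sequence of times $s\to\infty$ along which $V_sx_s^2\to0$ and $V_s/\sqrt s\to0$. Also $V_s\to\infty$. For each fixed $h$, condition (8) therefore holds at some time $s\ge n$. Proposition 2, applied at the first such time, gives $Q(\zeta=\infty)\le Ch$. Let $h\to0$. ∎

### 6.6. Proof of Theorem 1

Fix a compact set $K_0\subset\Theta$ and a compact neighborhood $K\subset\Theta$ of it. Let the stopping time $\nu$ be an override that exceeds a sufficiently large constant. Let $\tau$ be the first $t>\nu$ with $V_t\ge\sqrt t$, and let $\nu'$ be the first override at or after $\tau$. Put
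$$\ell=\bar q_\tau,\qquad v=\tau\ell^2,\qquad \ell'=\kappa\bar e_\tau/\ell,\qquad \gamma=\tfrac12-\alpha.$$
In the following claim, the asymptotic symbols refer to $\nu\to\infty$, with deterministic constants and rates.

**Claim.** *Outside an event of $Q(\cdot\mid\mathcal F_\nu)$-probability at most $C/\log\nu$, if $\theta\in K_0$ then:*

*(a) $\tau\approx\nu$, $|\ell|\approx\tau^{-\alpha/2}$, and $\bar q_t\sim\ell$ for $\nu\le t\le\tau$;*

*(b) $\nu'\approx\tau^\rho$ and $\bar q_{\nu'}\sim\ell'$;*

*(c) $q_t\sim\ell'$ and $V_t\sim v$ for $\tau(\log\tau)^M\le t\le\nu'$;*

*(d) $U_t\sim v+t\ell'^2$ for $\tau\le t\le\nu'$.*

**Proof of claim.** We may assume the following bounds, the last two when $\tau<\infty$:
$$|\bar e_t|\le\frac{\log t}{\sqrt t},\qquad|\delta_t|\le\frac{\log t}{\sqrt{V_t}}\qquad(t\ge\nu), \tag{14}$$
$$|a-2b\bar p_\nu|\ge\frac1{\sqrt{V_\nu}\,\log\nu}, \tag{15}$$
$$|\bar e_\tau|\ge\frac1{\sqrt\tau\,\log\nu}, \tag{16}$$
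$$\Big|\sum_{\tau<i\le t}q_ie_i\Big|\le\sqrt{1+U_t-U_\tau}\,\log t\qquad(t\ge\tau). \tag{17}$$
Indeed, (14) fails with probability $O(1/\nu)$, by Lemma 1 and a union bound. Given $\mathcal F_\nu$, the variable $a-2b\bar p_\nu$ is normal with variance at least $\sigma^2p_l^2/V_\nu$. Given $\mathcal F_\tau$, the variable $\bar e_\tau$ is normal with variance $\sigma^2/\tau$. So (15) and (16) fail with probability $O(1/\log\nu)$. For (17), apply (9) conditionally on $\theta$ and $\mathcal F_\tau$, with $\eta=1/\nu$.

By (2), (3) and (14),
$$\hat\theta_t\in K,\qquad|\hat q_t|\le C\log t/\sqrt{V_t}\qquad(t\ge\nu). \tag{18}$$

*Step 1: the burst comes soon.* We have $V_\nu\sim c\nu^\alpha$, $|x_\nu|<w_\nu$ and $a-2b\bar p_\nu=-2b\bar q_\nu$. Thus (15) and (18) give
$$\nu^{-\alpha/2}/(C\log\nu)\le|\bar q_\nu|\le C\nu^{-\alpha/2}\log\nu.$$
Let $n=\lceil\nu(\log\nu)^{5/\alpha}\rceil$. For $\nu\le t\le\min(\tau,2n)$ we have $V_t\le\sqrt t+C$. By (4),
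$$\bar q_t-\bar q_\nu=\tilde O(\nu^{-1/4})=o(|\bar q_\nu|).$$

Suppose that $\tau>2n$. For $n\le t<2n$, (2) and (18) give $|\hat q_t|\le C\nu^{-\alpha/2}(\log\nu)^{-3/2}=o(|\bar q_\nu|)$. Then $|x_t|\ge|\bar q_\nu|/2>w_t$, so these times are free. Consequently $V_{2n}\ge n\bar q_\nu^2/8>\sqrt{2n}$, a contradiction. This proves (a), and shows that $v\approx\tau^{1/2+\gamma}$.

*Step 2: the burst.* Put $s=\lceil\tau^{1+3\gamma/2}\rceil$. For $\tau\le t\le2\tau$ we have $V_t\ge\sqrt\tau>c(t+1)^\alpha$. These times are free, and $q_{t+1}=\hat q_t=\tilde O(\tau^{-1/4})=o(|\ell|)$. Hence $\bar q_{2\tau}\sim\ell/2$, and (4) gives $V_{2\tau}\ge v/5$.

Since $s^\alpha=o(v)$, all times in $[2\tau,s]$ are free as well, and there $q_{t+1}=\tilde O(v^{-1/2})$. Therefore
$$U_\tau=v+O(\sqrt\tau),\qquad U_s-U_\tau=\tilde O(\sqrt\tau+s/v)=\tilde O(v\tau^{-\gamma/2}). \tag{19}$$

Let $2\tau\le t\le s$, and put $r_t=\sqrt{\tau/t}+\tau^{-\gamma/4}$. From $t\bar q_t=O(\tau|\ell|)+\tilde O(tv^{-1/2})$, together with (4) and (19), we obtain
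$$t\bar q_t^2=\tilde O(vr_t^2),\qquad V_t=v+\tilde O(vr_t^2). \tag{20}$$
By (3), (14), (17), (19) and (20),
$$V_t\delta_t=\tau\ell\bar e_\tau+V_\tau\delta_\tau+\sum_{\tau<i\le t}q_ie_i-t\bar q_t\bar e_t=v\,\frac{\bar e_\tau}{\ell}+\tilde O(\sqrt v\,r_t).$$
By (14) and (16), $|\bar e_\tau/\ell|\approx v^{-1/2}$, and so $|\ell'|\approx v^{-1/2}$. Dividing by $V_t\ge v/5$ gives $\delta_t=\bar e_\tau/\ell+\tilde O(r_t/\sqrt v)$. Now (3) yields
$$\hat q_t=\kappa\delta_t+O\big(|\bar e_t|+|\delta_t\bar q_t|+\delta_t^2\big)=\ell'+\tilde O(r_t/\sqrt v). \tag{21}$$
Here we used $v\le C\tau$, $\bar q_t=\tilde O(r_t)$ and $v^{-1/2}\le r_t$.

Sum (21) over $2\tau\le t<s$, and note that $\tau|\ell|/s=\tilde O(v^{-1/2}\tau^{-\gamma/2})$. This gives
$$\bar q_s=\ell'+\tilde O(v^{-1/2}\tau^{-\gamma/4}),\qquad x_s=\tilde O(v^{-1/2}\tau^{-\gamma/4}). \tag{22}$$
For $M$ large enough, (20) and (21) prove (c) up to time $s$. Since $s\ell'^2=o(v)$, (19) proves (d) up to time $s$.

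*Step 3: the price stalls.* Put $h=\tau^{-\gamma/10}$. We have $V_s\sim v$ and $v^{3/2}/s\approx\tau^{-1/4}$. With (22), this shows that (8) holds at the stopping time $s$.

Discard the event that the hypotheses of Proposition 2 hold at $s$ while its conclusion fails. It has probability at most $C\nu^{-\gamma/10}$. By (18), $\zeta=\nu'$. Thus $V_t\sim v$ and $|x_t|\le Ch/\sqrt v$ on $[s,\nu']$.

By (2) and (5), $c\nu'^{\,\alpha}\sim v$, so $\nu'\approx\tau^\rho$. Moreover, on $[s,\nu']$,
$$\bar q_t-\bar q_s=\sum_{s\le i<t}\frac{x_i}{i+1}=\tilde O(h/\sqrt v)=o(|\ell'|).$$
Hence $\bar q_t\sim\ell'$ and $\hat q_t\sim\ell'$ on this interval. With (4), this completes (b), (c) and (d), and proves the claim.

Call a cycle *regular* if $\theta\in K_0$ and none of the discarded events occurs. Start at the first override at or after a large time $n$, which exists by Proposition 3, and iterate $\nu\mapsto\nu'$. Each regular cycle multiplies $\log\nu$ by at least $(1+\rho)/2$. Summing over the first irregular cycle gives
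$$Q(\theta\in K_0\text{ and some cycle is not regular}\mid\mathcal F_\nu)\le C/\log n. \tag{23}$$
From the second cycle on, the starting times are consecutive members of $(\nu_k)$. Letting $n\to\infty$, we see that a.s. on $\{\theta\in K_0\}$ the cycle that starts at $\nu_k$ is regular for all large $k$. Countably many sets $K_0$ cover $\Theta$.

Statement (b) for cycle $k$ and statement (a) for cycle $k+1$ give $\ell_{k+1}\sim\kappa\bar e_{\tau_k}/\ell_k$. This is (iii). Then (c) gives (ii), and (d) gives (iv) for $T\le\nu_{k+1}$. For $\nu_{k+1}\le T\le\tau_{k+1}$, both $V_T$ and $\tau_k\ell_k^2$ are $O(\sqrt T)$, whereas $T\bar q_T^2\sim T\ell_{k+1}^2\approx T^{1-\alpha}$. So (iv) holds there too.

Finally, $y_k=\log\tau_k$ satisfies $y_{k+1}=\rho y_k+O(\log y_k)$. In particular $\log y_j\le\log y_k+C(j-k)$ for $j\ge k$. Summing the increments of $y_j\rho^{-j}$ shows that this sequence has a finite limit $\Lambda$, with
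$$\Lambda\rho^k=y_k+O(\log y_k). \tag{24}$$
The constant in (24) is deterministic if all cycles from $\tau_k$ on are regular. Since $y_k\to\infty$, we have $\Lambda>0$. This proves (i). ∎

### 6.7. Proof of Corollary 1

By Theorem 1, $R_T\approx\tau_k^{1-\alpha}+T\tau_k^{-(1-\alpha)}$ on $[\tau_k,\tau_{k+1}]$. Taking logarithms and using (24) gives the first assertion.

Let $T_k=\lceil\tau_k\ell_k^2/\ell_{k+1}^2\rceil\approx\tau_k^{2(1-\alpha)}$. This time lies in $[\tau_k,\tau_{k+1}]$ for large $k$. With $Z_k=\sqrt{\tau_k}\,\bar e_{\tau_k}$, parts (iii) and (iv) give
$$R_{T_k}/\sqrt{T_k}\sim2b\sqrt{\tau_k}\,|\ell_k\ell_{k+1}|\sim p_{\rm opt}|Z_k|.$$

Fix $\eta>0$ and $m$, and let $A=\{\theta\in\Theta,\ |Z_k|\ge\eta\text{ for all }k\ge m\}$. Since $\theta=\lim\hat\theta_t$, Lévy's zero-one law gives $Q(A\mid\mathcal F_t)\to1$ a.s. on $A$. But $Z_k$ is $N(0,\sigma^2)$ given $\mathcal F_{\tau_k}$, so $Q(A\mid\mathcal F_{\tau_k})$ is bounded away from one for $k\ge m$. Hence $Q(A)=0$, and $\liminf|Z_k|=0$. ∎

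### 6.8. Proof of Theorem 2

Write $\nu=\nu_k$ and $\tau=\tau_k$. In this section $v=V_\nu\sim c\nu^\alpha$, and $u_t=1-v/V_t$. By (11) and Lemma 1, $\hat b_{t+1}-\hat b_t$ is conditionally centered normal, with variance $\sigma^2(1/V_t-1/V_{t+1})$. This variance is known at time $t$, and $u_t\uparrow1$. Interpolating with independent Brownian bridges, we obtain a standard Brownian motion $W$ on $[0,1]$, independent of $\mathcal F_\nu$, with
$$\hat b_\nu-\hat b_t=\sigma W(u_t)/\sqrt v\qquad(t\ge\nu).$$

From $2\hat b_tx_t=\bar d_t-\hat b_t\bar p_t$ we get
$$2\hat b_tx_t=\bar p_\nu(\hat b_\nu-\hat b_t)+2\hat b_\nu x_\nu+(\bar e_t-\bar e_\nu)-(b+\hat b_t)(\bar p_t-\bar p_\nu).$$
We work on the event that the cycle is regular. By (4), (5) and (14),
$$2\hat b_t\sqrt v\,x_t=\sigma\bar p_\nu W(u_t)+\tilde O\big(\sqrt{vV_t/\nu}\big)\qquad(\nu\le t\le\tau). \tag{25}$$
The error is $\tilde O(\nu^{-\gamma/2})$ throughout, and $\tilde O(\nu^{-\gamma})$ at overrides.

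*Part (i).* At an override $t\in[\nu,\tau)$, (5) and (25) give $W(u_t)=\tilde O(\nu^{-\gamma})$. Also $u_{t+1}-u_t\approx1/\nu$. Since $\gamma<1/2$, Gaussian tail bounds show that, outside probability $O(1/\nu)$, $W$ varies by at most $\nu^{-\gamma}$ on every interval of such a length.

Each override thus contributes a separate time interval, of length $\approx1/\nu$, on which $|W|\le z:=\nu^{-\gamma}(\log\nu)^{M'}$ for a fixed $M'$. The time that $W$ spends in $[-z,z]$ has mean at most $Cz$. It therefore exceeds $z\log\nu$ with probability at most $C/\log\nu$. Outside these events, the episode contains $\tilde O(\nu^{1-\gamma})$ overrides.

Since $\log\nu_k$ grows geometrically, the Borel–Cantelli lemma applies. Summing over the episodes with $\nu_k\le T$ proves (i).

*Part (ii).* Let $\Gamma$ be the last zero of $W$ in $[0,1]$. Lévy's arcsine law states that $P(\Gamma\le u)=\frac2\pi\arcsin\sqrt u$ (Mörters and Peres 2010, Chapter 5). The variable $1-\Gamma$ has the same law. Fix $u,h\in(0,1)$, and put $n=\nu(1-u)^{-1/\alpha}$. Below, $o_Q$ and $O_Q$ denote orders in probability as $k\to\infty$.

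Suppose that $\Gamma<u$ and $\tau>(1+h)n$. By (2), $u_t\ge u-o(1)$ for $t\ge n$. Since $W$ has no zero in $(\Gamma,1]$, (25) shows that $1/(\sqrt v\,|x_t|)=O_Q(1)$, uniformly on $[n,(1+h)n]$. By (1), $V_t$ then increases by an amount of order at least $hn/v\gg\sqrt n$ on this interval. This is incompatible with $\tau>(1+h)n$, so the event has vanishing probability.

Suppose next that $\Gamma>u$. Let $t^*$ be the first time with $u_t\ge\Gamma$. The increments of $u_t$ are $O(1/v)$, so $W(u_{t^*})=o_Q(1)$ and $V_{t^*}/v=O_Q(1)$. Outside an event of vanishing probability, it follows that $t^*<\tau$ and, by (25), that the hypotheses of Proposition 2 hold at $t^*$.

Let $s$ be the first time $t\geq\nu$ at which $u_t\ge u$ and these hypotheses hold. This is a stopping time, and $s\le t^*$. By Proposition 2, outside probability $Ch+o(1)$, there is an override $\zeta\ge s$ with $V_\zeta\le2V_s<\sqrt\nu$. Hence $\zeta<\tau$, and by (5),
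$$c\tau^\alpha\ge c(\zeta+1)^\alpha>V_s\ge\frac v{1-u}\ge cn^\alpha .$$

Since $u$ and $h$ are arbitrary, the two cases show that $(\nu_k/\tau_k)^\alpha-(1-\Gamma)\to0$ in $Q$-probability on $\{\theta\in\Theta\}$.

If $\theta$ is drawn from a density on $\Theta$, the resulting law has a density with respect to $Q$, by Lemma 1. This density can be approximated in $L^1(Q)$ by $\mathcal F_m$-measurable densities. For $k\ge m$, the variable $\Gamma$ is independent of $\mathcal F_m$. So $(\nu_k/\tau_k)^\alpha$ converges to the arcsine law under the new measure as well. ∎

### 6.9. Proof of Theorem 3

Let $I$ be an open arc of $\mathbb R/\mathbb Z$. Suppose that the event $\{\log_\rho\Lambda\in I\}$ has probability zero for every $\theta$ in a compact set $K_0\subset\Theta$ of positive measure. We derive a contradiction. Countably many arcs then give the first assertion.

Let $n\to\infty$ along integers for which $\log_\rho\log n$ tends to the midpoint of $I$ modulo one. Let $\nu$ be the first override at or after $n$. For $\theta_0=(a_0,b_0)\in K_0$, put $p^0=a_0/(2b_0)$ and
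$$B=\{|d_t-a_0+b_0p_t|\le n^{-3}\text{ for all }t\le\min(\nu,2n)\}.$$
This event belongs to $\mathcal F_\nu$ and has positive $Q$-probability.

On $B$ we have $\hat\theta_t=\theta_0+O(n^{-2})$ for $2\le t\le\min(\nu,2n)$. Apply the argument for (10) with $p^0$ in place of $p_{\rm opt}$, with $m_t=Cn^{-2}$, and with a deterministic $t_0$. It gives $\bar p_t-p^0=O(1/t)$ and $x_t=O(1/t)$, and hence $V_t=ct^\alpha+O(1)$. Without an override in $[n,2n)$ we would have $V_{2n}=cn^\alpha+O(1)$, contrary to (2). So $\nu<2n$ on $B$.

Define $\xi=(\xi_1,\xi_2)$ by
$$\theta=\Psi_{n,\xi}(\theta_0):=\theta_0+n^{-\alpha/2}\xi_1\,(p^0,1)+n^{-1/2}\xi_2\,(1,0).$$
On $B$,
$$\xi_1=n^{\alpha/2}\delta_\nu+o(1),\qquad \xi_2=-\sqrt n\,\bar e_\nu+o(1)\,\xi_1+o(1),$$
where the $o(1)$ terms are $\mathcal F_\nu$-measurable and uniform in $\theta_0$. By Lemma 1, $\xi$ is conditionally normal, with bounded mean and with covariance eigenvalues bounded away from zero and infinity. Its conditional density is therefore at most $C\psi$, for one fixed normal density $\psi$.

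For fixed $\xi$, the map $\Psi_{n,\xi}$ tends to the identity in $C^1$ on a convex neighborhood of $K_0$. It is eventually injective, with Jacobian tending to one. It maps the set $\{\theta_0\in K_0:\Psi_{n,\xi}(\theta_0)\notin K_0\}$ into a shrinking neighborhood of $K_0$ with $K_0$ removed. As $K_0$ is compact, the measure of this set tends to zero. By dominated convergence and Fubini's theorem, we can choose $\theta_0=\theta_0(n)\in K_0$ such that
$$Q(\theta\notin K_0\mid\mathcal F_\nu)\le C\int\mathbf 1\{\Psi_{n,\xi}(\theta_0)\notin K_0\}\,\psi(\xi)\,d\xi\to0\quad\text{on }B.$$

By (23), with conditional probability tending to one on $B$, we have $\theta\in K_0$ and all cycles from $\nu$ on are regular. In that case, statement (a) of the claim and (24) give $\log_\rho\Lambda=\log_\rho\log n+o(1)$ modulo one. Hence $Q(\theta\in K_0,\ \log_\rho\Lambda\in I)>0$, which contradicts our assumption by Lemma 1.

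Now fix a $\theta$ for which the support is full and Corollary 1 holds. Cover the circle by finitely many open arcs of length $\eta$. For each $T$, select an arc that contains $\log_\rho\log T$. For large $T$, with probability bounded away from zero, $\log_\rho\Lambda$ lies in this arc and the error term in Corollary 1 is at most $\eta$ in absolute value. Since $\Phi$ is Lipschitz and $\Phi(0)=1-\alpha$, we then have $R_T\ge T^{1-\alpha-C\eta}$. As $\eta$ is arbitrary, $\text{Regret}(T)\ge T^{1-\alpha-o(1)}$. Proposition 1 gives the matching upper bound. ∎
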